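\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\calN}{\mathcal{N}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\tSig}{\tilde{\Sigma}}
\newcommand{\tS}{\tilde{S}}
\newcommand{\tL}{\tilde{L}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{One Iteration for the Expressiveness of Graph Convolutions\\ in Gaussian Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow models for graph data represent a velocity field by graph convolutions.
For Gaussian data, Xu, Cheng and Xie bounded the error of this representation, assuming that the covariance and precision matrices are close to spectral or local filters.
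Their proof treats short and long times separately, with a series expansion and a perturbation estimate for each.
In this work, we give a shorter proof that uses one linear equation for all times.
The target matrix satisfies this equation up to a small residual, and the Richardson iteration for the equation is a contraction.
These two facts yield the spectral and spatial error bounds, with about half the degree of the original construction and a smaller short-time constant.
The spatial theorem is recovered in full.
The spectral theorem is recovered except for its printed degree count, which adds the degrees of two composed polynomials.
We show by an example on a cycle that the statement with that count is false.
\end{abstract}

\section{Introduction}

A normalizing flow carries a data distribution to the standard normal along a velocity field.
When the data live on a large graph, dense layers are too costly, and the field is modeled by graph convolutions.
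One then needs to know how large a filter must be to reach a given accuracy.
Xu, Cheng and Xie \cite{XCX} studied this question for their invertible graph neural network, taking the data to be a Gaussian field $\calN(0,\Sigma)$.
For the Fokker-Planck flow, the task is to approximate
\begin{equation}\label{eq:T}
T_t' := (sI+u\Sigma)^{-1}, \qquad s:=1-e^{-2t},\quad u:=1-s, \qquad t\ge 0,
\end{equation}
given filters $\tSig$ and $\tS$ close to $\Sigma$ and $S:=\Sigma^{-1}$.
Their main theorem has a spectral and a spatial version \cite[Theorems 5.4 and 5.6]{XCX}.

The difficulty is to control the error uniformly in time.
Substituting $\tSig$ in \eqref{eq:T} can amplify its error by the condition number of $\Sigma$ when $t$ is small.
Substituting $\tS$ in the equivalent formula $(uI+sS)^{-1}S$ has a similar defect at later times.
The proof in \cite{XCX} therefore changes formula at $t_0=\log\sqrt2$.
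On each side of $t_0$, it truncates the series of a scalar rational function, transfers the tail estimate to matrices, and bounds the difference between the exact and the perturbed matrix function.

In this work, we replace these steps by one computation.
Multiplying $(sI+u\Sigma)T_t'=I$ by $sI+uS$ gives
\begin{equation}\label{eq:key}
\big[(s^2+u^2)I+su(\Sigma+S)\big]\,T_t' = sI+uS .
\end{equation}
The coefficient $s^2+u^2$ is at least $1/2$, so this equation degenerates at neither end of the time axis.
We substitute both filters in \eqref{eq:key} and iterate.
A single scalar recursion then controls the substitution error and the truncation error together.
Our contributions are as follows.

$\bullet$ We prove the approximation bounds of \cite{XCX} from one residual estimate and one contraction estimate.
There is no case distinction, and no perturbed matrix is inverted.
The complete argument is Appendix \ref{app:main}, and it uses only elementary facts about symmetric matrices.

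$\bullet$ The same argument lowers the short-time prefactor from $\kappa$ to $\sqrt\kappa$, where $\kappa$ is the condition number of $\Sigma$.
It also roughly halves the degree and the locality radius, and it gives one set of basis filters for all $t\ge0$.

$\bullet$ We show that the additive degree printed in \cite[Theorem 5.4]{XCX} cannot be attained in general, so that this part of the statement has to be corrected in any proof.

\medskip\noindent
{\it Notation.}
We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm, and $\spec(A)$ for the set of eigenvalues of a real symmetric matrix $A$.
The graph has $N$ nodes, and $\tL$ is its Laplacian, with or without normalization.
A matrix is \emph{$v$-local} if its $(i,j)$ entry vanishes whenever the graph distance between $i$ and $j$ exceeds $v$.
Locality radii add under matrix products.

\section{Background}

\subsection{Related works}

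\noindent
{\it Expressiveness and locality of Gaussian scores.}
The problem, the assumptions, and the idea of using both the covariance and the precision matrix are due to \cite{XCX}.
That paper is the closest earlier work, and we know of no other proof of its bounds.
Later works show that the score along a diffusion is nearly local, for log-concave graphical models \cite{GLMRT} and for Gaussians with sparse precision \cite{KCC,SXW}.
The Gaussian results rely on the decay of inverses of band matrices \cite{DMS}.
They assume exact sparsity, so the amplification of filter errors does not arise.
Fu et al.\ \cite{Fu} represent Gaussian scores in a transformer by unrolling gradient descent.

\medskip\noindent
{\it Iterative methods.}
The iteration we use is Richardson's \cite{Rich}.
Its iterates are partial Neumann sums, as are the polynomials of \cite{XCX}.
Carrying a perturbation through an iteration is standard practice, see \cite{GO}, and such iterations are a common way to invert graph filters \cite{LSL,ECJS}.
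Approximation by simultaneous powers of a matrix and its inverse is the extended Krylov idea of Druskin and Knizhnerman \cite{DK}.
For shifted systems with an exact inverse, it gives shift-independent rates faster than the one needed here \cite{AG}.
In our setting, $\tSig$ and $\tS$ need not be inverse to each other, or even commute.
What we add is the use of \eqref{eq:key} and the estimate of its residual under these independent perturbations.

\subsection{Flows of a Gaussian field}

Let $\Sigma$ be positive definite.
The Ornstein-Uhlenbeck process started from $\calN(0,\Sigma)$ has density $\rho_t=\calN(0,sI+u\Sigma)$ at time $t$.
The velocity of its Fokker-Planck flow is $-x-\nabla\log\rho_t(x)=(T_t'-I)x$.
Since $I$ is itself a filter, it suffices to approximate $T_t'$.
The Benamou-Brenier flow from $\calN(0,\Sigma)$ to $\calN(0,I)$ moves each point $x$ at constant speed to $\Sigma^{-1/2}x$, so its velocity matrix is
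\begin{equation}\label{eq:BB}
T_t^{\rm BB}:=\big(tI+(1-t)\Sigma^{1/2}\big)^{-1}\big(I-\Sigma^{1/2}\big),\qquad 0\le t\le1 .
\end{equation}
All results below are statements about the matrices \eqref{eq:T} and \eqref{eq:BB}.
Throughout, we use the normalization of \cite{XCX},
\[
\spec(\Sigma),\ \spec(S)\subset[1/\sqrt\kappa,\sqrt\kappa].
\]

\section{Theory: Expressing the flow by one iteration}\label{sec:theory}

We state the iteration lemma first and then apply it to each type of convolution.
Proofs are collected in Appendix \ref{app}.

\subsection{Approximate filters and an iteration lemma}\label{sec:lemma}

The following conditions are common to Assumptions 2 and 3 of \cite{XCX}.

\begin{assumption}[$\delta$-approximation]\label{ass}
The real symmetric matrices $\tSig$ and $\tS$ satisfy

\smallskip
(C1) $\spec(\tSig),\ \spec(\tS)\subset[1/\sqrt\kappa,\sqrt\kappa]$.

(C2) $\|\tSig-\Sigma\|,\ \|\tS-S\|\le\delta\sqrt\kappa$.
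\end{assumption}

Fix $t\ge0$, and substitute these matrices in the two sides of \eqref{eq:key}:
\[
r:=s^2+u^2,\qquad H:=\tSig+\tS,\qquad A:=rI+suH,\qquad G:=sI+u\tS .
\]
Our filters are the Richardson iterates for the equation $AX=G$,
\begin{equation}\label{eq:iter}
X_0:=0,\qquad X_{k+1}:=X_k+\frac hr\,(G-AX_k),\qquad h:=\frac{2}{\sqrt\kappa+2}.
\end{equation}

\begin{lemma}[Error of the iteration]\label{lem}
Under Assumption \ref{ass}, for all $t\ge0$ and $k\ge0$,
\[
\|T_t'-X_k\|\le 2\delta\sqrt\kappa+\sqrt\kappa\,\exp\Big\{-\frac{2k}{\sqrt\kappa+1}\Big\}.
\]
\end{lemma}

\subsection{Approximating $T_t'$ by spectral filters}

\begin{theorem}[Spectral filters]\label{thm:spectral}
Suppose Assumption \ref{ass} holds with $\tSig=p(\tL)$ and $\tS=q(\tL)$, where $p$ and $q$ are polynomials of degree at most $n_0$.
For every $t\ge0$ and $n\ge1$, some polynomial $p_t$ of degree at most $n_0\lceil n/2\rceil$ satisfies
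\begin{equation}\label{eq:bound}
\|T_t'-p_t(\tL)\|\le 2\delta\sqrt\kappa+\sqrt\kappa\,\exp\Big\{-\frac{n}{\sqrt\kappa+1}\Big\}.
\end{equation}
\end{theorem}

\begin{remark}[Comparison to the original statement]\label{rk:degree}
The error bound of \cite[Theorem 5.4]{XCX} is \eqref{eq:bound} for $t\ge t_0$.
For $t\le t_0$, it has the larger prefactor $\kappa$ before the exponential.
The filters there are obtained by composing a polynomial of degree $n$ with $p$ for $t\ge t_0$, and one of degree $n+1$ with $q$ for $t\le t_0$.
That proof thus gives degrees $n_0n$ and $n_0(n+1)$, and Theorem \ref{thm:spectral} implies the result with these degrees.
The printed statement has $n_0+n$ and $n_0+n+1$ instead.
Theorem \ref{thm:spectral} meets the printed degrees when $n_0\le2$, and Proposition \ref{prop:counter} shows that they fail in general.
\end{remark}

\subsection{Approximating $T_t'$ by spatial filters}\label{sec:spatial}

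A spatial convolution of rank $R$ is a linear combination of $R$ local basis filters.
We take the basis
\begin{equation}\label{eq:basis}
B_{2j}:=H^j,\qquad B_{2j+1}:=H^j\tS,\qquad j\ge0,
\end{equation}
which does not depend on $t$.

\begin{theorem}[Spatial filters]\label{thm:spatial}
Suppose Assumption \ref{ass} holds with $v$-local matrices $\tSig$ and $\tS$.
Then $B_i$ is $(\lceil i/2\rceil v)$-local.
For every $t\ge0$ and $n\ge1$, there are coefficients $c_0(t),\dots,c_n(t)$ such that
$\|T_t'-\sum_{i=0}^{n}c_i(t)B_i\|$ is at most the right side of \eqref{eq:bound}.
\end{theorem}

This contains both parts of \cite[Theorem 5.6]{XCX}, which allows $B_i$ to be $(iv)$-local and uses rank $n+2$ before $t_0$ and rank $n+1$ after it.
The construction there changes basis at $t_0$, whereas \eqref{eq:basis} serves the whole flow.

\subsection{Approximating $T_t^{\rm BB}$ by the same iteration}\label{sec:BB}

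For the Benamou-Brenier flow, we pass to square roots and change the right side $G$.

\begin{proposition}[Benamou-Brenier flow]\label{prop:BB}
Let $\tilde C,\tilde D$ be real symmetric with spectra in $[\kappa^{-1/4},\kappa^{1/4}]$, and suppose
$\|\tilde C-\Sigma^{1/2}\|,\ \|\tilde D-S^{1/2}\|\le\delta\kappa^{1/4}$.
Define $B_i$ by \eqref{eq:basis} with $(\tilde C,\tilde D)$ in place of $(\tSig,\tS)$.
For every $t\in[0,1]$ and $n\ge1$, some linear combination $X$ of $B_0,\dots,B_{2\lceil n/2\rceil}$ satisfies
\[
\|T_t^{\rm BB}-X\|\le 2\sqrt2\,\delta\kappa^{1/4}+\kappa^{1/4}\exp\Big\{-\frac{n}{\kappa^{1/4}+1}\Big\}.
\]
\end{proposition}

The filter $X$ has rank at most $n+2$ and degree at most $\lceil n/2\rceil$ in $\tilde C,\tilde D$, so both types of convolution are covered.
The bound outlined in \cite[Section 5.5]{XCX} has $4$ in place of $2\sqrt2$, and the prefactor $2\kappa^{1/2}$ before the exponential.

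\subsection{Failure of the additive degree bound}\label{sec:counter}

\begin{proposition}[A Gaussian field on a cycle]\label{prop:counter}
For every $m\ge1$, the cycle with $6m$ nodes carries a covariance matrix that satisfies the hypotheses of Theorem \ref{thm:spectral} with $\kappa=6$, $\delta=0$ and $n_0=2m$, and for which
\[
\|T_{t_0}'-f(\tL)\|>1/50
\]
for every polynomial $f$ of degree less than $3m$.
\end{proposition}

Take $m=23$ and $n=21$, so that $n_0+n+1=68<3m$.
At $t=t_0$, either part of the printed \cite[Theorem 5.4]{XCX} would give a polynomial of degree at most $68$ with error at most
$6\exp\{-21/(\sqrt6+1)\}<6e^{-6}<1/50$.
This contradicts the proposition.
Since $m$ is arbitrary, every degree bound of the form $n_0+\psi(n,\kappa)$ fails as well.

\section{Discussion}

The two time regimes of \cite{XCX} correspond to the equations $(sI+u\Sigma)T_t'=I$ and $(uI+sS)T_t'=S$.
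Equation \eqref{eq:key} is their average with weights $s$ and $u$, which gives each equation little weight at the times when it is unstable.
This is why one iteration suffices.
The correction of the degree leaves the qualitative conclusion of \cite{XCX} intact: the size of the filter is bounded independently of the time and of the number of nodes.
We do not claim that $n_0\lceil n/2\rceil$ is the least possible degree, and the best joint dependence on $n_0$ and $n$ is not determined here.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs}\label{app}

\subsection{Proofs in Sections \ref{sec:lemma}--\ref{sec:spatial}}\label{app:main}

\begin{proof}[Proof of Lemma \ref{lem}]
Write $a=\sqrt\kappa$, $\varepsilon=\delta a$, $T=T_t'$, $E=\tSig-\Sigma$ and $F=\tS-S$.
The eigenvalues of $T$ are $1/(s+u\lambda)$ with $\lambda\in[1/a,a]$.
Hence $\|T\|\le a$, and the symmetric matrix $P:=sT$ has spectrum in $[0,1]$.

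\smallskip\noindent
{\it Residual.}
Subtracting \eqref{eq:key} from $AT-G$ gives
\[
AT-G=su(E+F)T-uF=u\,\big[EP-F(I-P)\big].
\]
For a unit vector $x$ we have $\|Px\|^2+\|(I-P)x\|^2\le1$, so $\|Px\|+\|(I-P)x\|\le\sqrt2$.
By (C2),
\begin{equation}\label{eq:res}
\|AT-G\|\le\sqrt2\,u\varepsilon\le 2r\varepsilon,
\end{equation}
where the last step follows by multiplying $r\ge u^2$ and $r\ge1/2$.

\smallskip\noindent
{\it Contraction.}
By (C1), $\spec(H)\subset[0,2a]$.
Since $2su\le r$, we get $\spec(A/r)\subset[1,1+a]$.
As $h(1+a)-1=1-h$, this gives $\|I-\frac hrA\|\le1-h$.
By \eqref{eq:iter},
\[
T-X_{k+1}=\Big(I-\frac hrA\Big)(T-X_k)+\frac hr\,(AT-G),
\]
so $e_k:=\|T-X_k\|$ satisfies $e_{k+1}\le(1-h)e_k+2h\varepsilon$ and $e_0\le a$.
By induction, $e_k\le2\varepsilon+a(1-h)^k$.
Finally, with $y=1/(a+1)$, we have $1-h=\frac{1-y}{1+y}\le e^{-2y}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:spectral} and \ref{thm:spatial}]
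Take $k=\lceil n/2\rceil$.
By Lemma \ref{lem}, $X_k$ meets the bound \eqref{eq:bound}.
By induction in \eqref{eq:iter}, $X_k=\pi(H)(sI+u\tS)$ for a polynomial $\pi$ of degree less than $k$.
Thus $X_k$ is a linear combination of $B_0,\dots,B_{2k-1}$, and $2k-1\le n$.
Each $B_i$ is a product of $\lceil i/2\rceil$ factors equal to $H$ or $\tS$.
It is therefore a polynomial in $\tL$ of degree at most $\lceil i/2\rceil n_0$ in the spectral case, and it is $(\lceil i/2\rceil v)$-local in the spatial case.
\end{proof}

\subsection{Proofs in Sections \ref{sec:BB} and \ref{sec:counter}}

\begin{proof}[Proof of Proposition \ref{prop:BB}]
Now let $s=t$, $u=1-t$, $r=s^2+u^2$, $a=\kappa^{1/4}$ and $\varepsilon=\delta a$.
Write $C=\Sigma^{1/2}$, $D=C^{-1}$, $T=T_t^{\rm BB}$ and $P=s(sI+uC)^{-1}$.
Again $\spec(P)\subset[0,1]$.
Also $\|T\|\le a$, because $|1-\lambda|/(s+u\lambda)\le\max\{\lambda,1/\lambda\}$ for $\lambda>0$.
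Run \eqref{eq:iter} with
\[
h=\frac2{a+2},\qquad H=\tilde C+\tilde D,\qquad A=rI+suH,\qquad G=s(I-\tilde C)+u(\tilde D-I).
\]
Multiplying $(sI+uC)T=I-C$ by $sI+uD$ gives $[rI+su(C+D)]T=s(I-C)+u(D-I)$.
From \eqref{eq:BB} we also have $s(I+uT)=P$, and hence $u(I-sT)=I-P$.
With $E=\tilde C-C$ and $F=\tilde D-D$, it follows that
\[
AT-G=su(E+F)T+sE-uF=EP-F(I-P).
\]
As in \eqref{eq:res}, this has norm at most $\sqrt2\,\varepsilon\le2\sqrt2\,r\varepsilon$.
The contraction step of Lemma \ref{lem}, with $2\sqrt2\,\varepsilon$ in place of $2\varepsilon$, gives
$\|T-X_k\|\le2\sqrt2\,\varepsilon+ae^{-2k/(a+1)}$.
Moreover, $X_k=\pi(H)G$ with $\deg\pi<k$, and $G=(s-u)I-sH+\tilde D$.
So $X_k$ is a linear combination of $B_0,\dots,B_{2k}$.
Take $k=\lceil n/2\rceil$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $Z$ be the cyclic shift on the nodes $0,\dots,6m-1$, so that $\tL=I-(Z+Z^{-1})/2$.
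Rescaling $\tL$, or adding a self-loop at every node, changes it only by an affine map and does not affect the argument.
The matrix $W:=Z^m+Z^{-m}$ is twice the $m$-th Chebyshev polynomial of $I-\tL$.
Its eigenvalue on the $j$-th Fourier mode is $2\cos(\pi j/3)$, so $\spec(W)=\{\pm1,\pm2\}$.
Put $\gamma=\sqrt{96}$ and
\[
\Sigma:=\frac{W^2+5W+10I}{\gamma},\qquad S:=\frac{W^2-5W+10I}{\gamma}.
\]
The identity $(w^2+5w+10)(w^2-5w+10)=(w^2-1)(w^2-4)+96$ shows that $S=\Sigma^{-1}$.
Both matrices have eigenvalues $4/\gamma$, $6/\gamma$, $16/\gamma$ and $24/\gamma$, the extreme ones being $1/\sqrt6$ and $\sqrt6$.
The hypotheses therefore hold with $\tSig=\Sigma$, $\tS=S$, $\kappa=6$, $\delta=0$ and $n_0=2m$.

At $t=t_0$ we have $s=u=1/2$, so $T_{t_0}'=\phi(W)$ with $\phi(w)=2\gamma/(\gamma+w^2+5w+10)$.
Explicitly,
\[
\phi(2)=\frac{2\sqrt6-2}{5},\quad \phi(1)=\frac{4\sqrt6-6}{5},\quad
\phi(-1)=\frac{16-4\sqrt6}{5},\quad \phi(-2)=\frac{12-2\sqrt6}{5}.
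\]
By Fourier inversion, the entry joining the opposite nodes $0$ and $3m$ is
\begin{align*}
(T_{t_0}')_{0,3m}
&=\frac1{6m}\sum_{j=0}^{6m-1}(-1)^j\phi\big(2\cos(\pi j/3)\big)\\
&=\frac{\phi(2)-2\phi(1)+2\phi(-1)-\phi(-2)}{6}
=1-\sqrt{\frac{24}{25}}>\frac1{50}.
\end{align*}
If $\deg f<3m$, then $f(\tL)$ is $(3m-1)$-local, and its $(0,3m)$ entry is zero.
The operator norm bounds every entry, so $\|T_{t_0}'-f(\tL)\|>1/50$.
\end{proof}

\end{document}
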